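# System Identification from Widely Spaced Snapshots: The Computational Cost of Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A system is driven by known independent random inputs, and its state is measured only at widely spaced times. We study how many snapshots a polynomial-time method needs when the system has a long memory. For controllable, diagonalizable linear systems with spectral radius at most one, Gaussian inputs, and gaps exceeding the controllability index, a convex program attains a root-$N$ error bound once the number $N$ of snapshots is logarithmic in the horizon. We then treat bounded nonlinear systems that are linear in their parameters, have no process noise, and contract with time constant $\tau$ in a constant metric. Given a non-expansive map into the region of contraction and gaps exceeding $\tau$ by a logarithmic factor, sequential least squares learns an accurate simulator from $\tilde O(\tau)$ snapshots, without an initial guess. Exhaustive search needs only $O(\log\tau)$. Under the Learning With Errors assumption, however, no polynomial-time method succeeds on this class with $\tau^{1-\epsilon}$ snapshots, even under inverse-polynomially small measurement noise.**

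***Index Terms*—Computational complexity, Identification, Nonlinear systems, Optimization.**

## I. Introduction

IDENTIFYING a model that is linear in its parameters is a regression problem when consecutive states are measured, and its finite-sample theory is well developed [2]–[4]. When only occasional snapshots are available, hidden states multiply unknown parameters and the problem becomes non-convex. Nasir, Madani, and Davoudi [1] approach it through a sequence of parabolic relaxations. Their guarantee concerns noise-free linear systems and a guess close to the truth, and their quadratic extension is supported by a simulation. This leaves open whether convex optimization can succeed without such a guess, and from how few snapshots.

We show that the answer depends on the memory of the system, and that the dependence is very different for linear and nonlinear dynamics.

- **Linear systems (Theorem 1).** Suppose the system is controllable and diagonalizable with spectral radius at most one, the inputs are Gaussian, and the gaps exceed the controllability index. Then one convex program needs a number of snapshots that is only logarithmic in the horizon, even if the memory is infinite. The noise may be any bounded sequence independent of the inputs.
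- **Nonlinear systems (Theorem 2).** Consider bounded, linearly parameterized systems with i.i.d. inputs and no process noise. Suppose they contract with time constant $\tau$ in a constant metric, and a non-expansive map into the region of contraction is known. If the gaps exceed $\tau$ by a logarithmic factor, sequential least squares learns a simulator from $\tilde O(\tau)$ snapshots. With Lipschitz, persistently excited features it also recovers the parameters, and $\tau$ enters the snapshot count only additively.
- **A matching lower bound (Theorem 3).** On this nonlinear class, $O(\log\tau)$ snapshots suffice for exhaustive search. Under the Learning With Errors (LWE) assumption, no polynomial-time method succeeds with $\tau^{1-\epsilon}$. The hard systems are bilinear, have two states, and have small but nonzero measurement noise.

Under LWE, the exponent of $\tau$ for this class is therefore exactly one, and no polynomial-time relaxation can lower it. To our knowledge, no earlier work determines this exponent.

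Section II fixes the notation. Section III presents the convex program for linear systems, and Section IV proves its guarantee. Section V treats nonlinear systems, Section VI proves the lower bound, and Section VII concludes.

## II. Notations and Terminologies

Vectors and matrices are set in bold. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\mathbf x\|_{\mathbf P}^2=\mathbf x^\top\mathbf P\mathbf x$. The symbols $(\cdot)^*$ and $(\cdot)^\dagger$ denote the conjugate transpose and the pseudoinverse. The notation $\tilde O$ hides factors polylogarithmic in all parameters.

The snapshot times $0=t_0<\dots<t_N=T$ are fixed in advance, with gaps $g_i=t_i-t_{i-1}$. Inputs are known at every step, and no output is measured between snapshots. Running times in the upper bounds count arithmetic operations and evaluations of the known functions.

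## III. Identification of Linear Systems

### A. Problem Formulation

Let $\mathbf x[t]\in\mathbb R^n$ and $\mathbf u[t]\in\mathbb R^o$ obey

$$\mathbf x[t+1]=\mathbf A\mathbf x[t]+\mathbf B\mathbf u[t]+\mathbf w[t],\qquad \mathbf y_i=\mathbf x[t_i]+\mathbf v_i.\tag{1}$$

The task is to estimate $(\mathbf A,\mathbf B)$ from the inputs and $\mathbf y_0,\dots,\mathbf y_N$.

**Assumption 1.**

(a) *The inputs are independent standard Gaussian vectors. The vectors $\mathbf x[0]$, $\mathbf w[t]$, and $\mathbf v_i$ are arbitrary and fixed.*

(b) *For some $\mathbf W$ with $\|\mathbf W\|=1$ and $\|\mathbf W^{-1}\|=\kappa$, the matrix $\mathbf W\mathbf A\mathbf W^{-1}$ is diagonal with entries in the closed unit disc.*

(c) *For a known $\ell$, the $n$-th singular value of $[\mathbf B\ \mathbf A\mathbf B\ \cdots\ \mathbf A^{\ell-1}\mathbf B]$ is at least $\gamma>0$, and every $g_i>\ell$.*

(d) *A known $\Lambda\ge4$ bounds $n,o,T,\kappa,\|\mathbf B\|,\|\mathbf x[0]\|$, and all $\|\mathbf w[t]\|$ and $\|\mathbf v_i\|$.*

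Random noise that is independent of the inputs is covered by conditioning on it.

### B. State-of-the-Art Methods

With a constant gap $g$, one can regress each snapshot on the previous one and on all intervening inputs. This lifting has $n+go$ regressors. Truncating the impulse response, as in [5], replaces $g$ by the memory of the system. Hankel nuclear-norm regularization achieves a logarithmic dependence on the length of the impulse response, using independent experiments with shaped inputs [6]. The recent estimator for missing entries in [7] assumes strict stability and uses products of consecutive observations, which do not occur here.

### C. A Convex Program without Hidden States

Define

$$\mathbf G\triangleq[\mathbf B\ \ \mathbf A\mathbf B\ \cdots\ \mathbf A^{\ell}\mathbf B],\qquad \mathbf z_i\triangleq\big[\mathbf u^\top[t_i-1]\ \cdots\ \mathbf u^\top[t_i-\ell-1]\big]^\top .$$

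Regressing $\mathbf y_i$ on $\mathbf z_i$ estimates $\mathbf G$, but all older inputs then act as noise. Along a left eigenvector of $\mathbf A$, their effect can be cancelled by a filter with a single pole. We therefore scan over that pole, as in MUSIC-type recovery [8], and intersect the resulting confidence sets.

For $\lambda\in\mathbb C$ and $\boldsymbol\Gamma\in\mathbb R^{n\times(\ell+1)o}$, let $\boldsymbol\Psi(\lambda,\boldsymbol\Gamma)$ have the columns

$$\boldsymbol\psi_i(\lambda,\boldsymbol\Gamma)\triangleq\begin{bmatrix}\mathbf y_i-\lambda^{g_i}\mathbf y_{i-1}-\boldsymbol\Gamma\mathbf z_i\\ \sum_{j=\ell+1}^{g_i-1}\lambda^j\,\mathbf u[t_i-1-j]\end{bmatrix},\qquad i=1,\dots,N.\tag{2}$$

Let $\mathbf Q$ be the orthogonal projector onto the row space of $\mathbf Z\triangleq[\mathbf z_1\cdots\mathbf z_N]$. The matrix $\mathbf S(\lambda)\triangleq\boldsymbol\Psi(\mathbf I-\mathbf Q)\boldsymbol\Psi^*$ does not depend on $\boldsymbol\Gamma$. Set

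$$\alpha\triangleq\Lambda^{-4},\qquad D\triangleq C\big(\ell o+(n+o)\log\Lambda\big),$$

where $C$ is a sufficiently large absolute constant. Let $\mathcal G$ be a $\Lambda^{-12}$-net of the closed unit disc, consisting of $\Lambda^{O(1)}$ of its points. The program is

$$\begin{aligned}\text{find}\quad&\boldsymbol\Gamma\in\mathbb R^{n\times(\ell+1)o}\\ \text{subject to}\quad&\big\|(\mathbf S(\lambda)+\alpha^2\mathbf I)^{-1/2}\,\boldsymbol\Psi(\lambda,\boldsymbol\Gamma)\,\mathbf Q\big\|\le4\sqrt{D/N},\qquad\lambda\in\mathcal G.\end{aligned}\tag{3}$$

It is convex, and its number of variables does not depend on the horizon.

## IV. Theoretical Guarantees

**Definition 1.** *Let $\mathbf E$ have the columns*

$$\mathbf y_i-\mathbf A^{g_i}\mathbf y_{i-1}-\sum_{j=0}^{g_i-1}\mathbf A^j\mathbf B\mathbf u[t_i-1-j]=\mathbf v_i-\mathbf A^{g_i}\mathbf v_{i-1}+\sum_{j=0}^{g_i-1}\mathbf A^j\mathbf w[t_i-1-j].$$

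*The noise level is $\nu\triangleq\|\mathbf W\mathbf E\|_{\rm F}/\sqrt N$.*

Process noise contributes what it accumulates over one gap. Without process noise, $\nu\le2\max_i\|\mathbf v_i\|$, whatever the gaps.

**Theorem 1.** *Under Assumption 1, let $N\ge4D$. With probability at least $1-1/\Lambda$, a solution of (3) exists and can be found in time polynomial in $\Lambda$, and every solution satisfies*

$$\|\boldsymbol\Gamma-\mathbf G\|_{\rm F}\le\Delta\triangleq9\kappa\,(\nu+\Lambda^{-1})\sqrt{D/N}.\tag{4}$$

**Corollary 1.** *Let $\hat{\mathbf B}$ be the first block of $\boldsymbol\Gamma$, and let $\hat{\mathbf A}=\boldsymbol\Gamma_+\boldsymbol\Gamma_-^\dagger$, where $\boldsymbol\Gamma_-$ and $\boldsymbol\Gamma_+$ consist of the first and last $\ell$ blocks. On the same event, if $\Delta\le\gamma/2$, then*

$$\|\hat{\mathbf B}-\mathbf B\|_{\rm F}\le\Delta,\qquad\|\hat{\mathbf A}-\mathbf A\|_{\rm F}\le2(1+\|\mathbf A\|)\Delta/\gamma.$$

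*Proof.* We use the following case of [9, Theorem 1]. Let the real vectors $\mathbf h_i$ be $\mathcal F_{i-1}$-measurable, and let $\eta_i$ be $\mathcal F_i$-measurable and standard normal given $\mathcal F_{i-1}$. Put $\mathbf V=\alpha^2\mathbf I+\sum_i\mathbf h_i\mathbf h_i^\top$. Then, with probability at least $1-\delta$,

$$\Big\|\mathbf V^{-1/2}\sum\nolimits_i\eta_i\mathbf h_i\Big\|^2\le\log\det(\mathbf V/\alpha^2)+2\log(1/\delta).\tag{5}$$

*Step 1: Three events.* Each of the following fails with probability at most $\Lambda^{-2}$.

First, $\max_t\|\mathbf u[t]\|\le\Lambda^2$, by Markov's inequality. Since $\|\mathbf A^j\|\le\kappa$, this gives $\|\mathbf y_i\|\le\Lambda^6$ and $\|\boldsymbol\Psi(\lambda,\mathbf G)\|_{\rm F}\le\Lambda^{O(1)}$ on the disc.

Second, $\mathbf Z\mathbf Z^\top\succeq(N/2)\mathbf I$, because $\mathbf Z$ has independent standard Gaussian entries and $N\ge4D$.

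For the third event, let $\mathcal F_{i-1}$ be generated by the inputs before time $t_i-\ell-1$. Then $\boldsymbol\psi_i(\lambda,\mathbf G)$ is $\mathcal F_{i-1}$-measurable, because subtracting $\mathbf G\mathbf z_i$ removes the last $\ell+1$ inputs from $\mathbf y_i$. Let $\mathbf h_i$ stack its real and imaginary parts, and let $\eta_i=\mathbf b^\top\mathbf z_i$. Require (5) for all $\lambda\in\mathcal G$ and all $\mathbf b$ in a $1/2$-net of the unit sphere, which has at most $5^{(\ell+1)o}$ points.

On the first event, the log-determinant is $O((n+o)\log\Lambda)$. Treating the real and imaginary parts of $\boldsymbol\zeta^*\boldsymbol\psi_i$ separately, we obtain

$$\|\boldsymbol\zeta^*\boldsymbol\Psi\mathbf Z^\top\|^2\le D\big(\|\boldsymbol\zeta^*\boldsymbol\Psi\|^2+\alpha^2\|\boldsymbol\zeta\|^2\big)\tag{6}$$

for all $\boldsymbol\zeta\in\mathbb C^{n+o}$ and $\lambda\in\mathcal G$, where $\boldsymbol\Psi=\boldsymbol\Psi(\lambda,\mathbf G)$.

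*Step 2: Feasibility.* The second event and (6) give

$$\|\boldsymbol\zeta^*\boldsymbol\Psi\mathbf Q\|^2\le\frac{2D}N\Big(\|\boldsymbol\zeta^*\boldsymbol\Psi\mathbf Q\|^2+\boldsymbol\zeta^*(\mathbf S(\lambda)+\alpha^2\mathbf I)\boldsymbol\zeta\Big).$$

Since $2D/N\le1/2$, the matrix $\mathbf G$ satisfies (3) with the constant 2 in place of 4. The feasible set thus contains a ball of radius $\Lambda^{-O(1)}$ around $\mathbf G$, and $\|\mathbf G\|_{\rm F}\le\Lambda^{O(1)}$. The ellipsoid method therefore finds a solution in polynomial time.

*Step 3: Accuracy.* Let $\mathbf a^*$ be a row of $\mathbf W$, so that $\mathbf a^*\mathbf A=\lambda_0\mathbf a^*$. Put $\boldsymbol\zeta^*=[\mathbf a^*\ \ {-\mathbf a^*\mathbf B}]$. Then $\|\boldsymbol\zeta\|\le2\Lambda\|\mathbf a\|$ and

$$\boldsymbol\zeta^*\boldsymbol\Psi(\lambda_0,\mathbf G)=\mathbf a^*\mathbf E.$$

Take $\lambda\in\mathcal G$ nearest to $\lambda_0$. As $|\lambda^j-\lambda_0^j|\le\Lambda^{-11}$ for $j\le T$, this moves each column of $\boldsymbol\Psi$ by at most $\alpha$. Hence

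$$\big(\boldsymbol\zeta^*(\mathbf S(\lambda)+\alpha^2\mathbf I)\boldsymbol\zeta\big)^{1/2}\le\|\mathbf a^*\mathbf E\|+4\Lambda\alpha\sqrt N\|\mathbf a\|.$$

For a feasible $\boldsymbol\Gamma$, we have $\mathbf a^*(\mathbf G-\boldsymbol\Gamma)\mathbf Z=\boldsymbol\zeta^*(\boldsymbol\Psi(\lambda,\boldsymbol\Gamma)-\boldsymbol\Psi(\lambda,\mathbf G))\mathbf Q$. Applying the constraint to both terms yields

$$\sqrt{N/2}\,\|\mathbf a^*(\mathbf G-\boldsymbol\Gamma)\|\le6\sqrt{D/N}\,\big(\|\mathbf a^*\mathbf E\|+4\Lambda\alpha\sqrt N\|\mathbf a\|\big).$$

Take the Euclidean norm over the rows of $\mathbf W$. Since $4\Lambda\alpha\sqrt n\le\Lambda^{-1}$ and $\|\mathbf W^{-1}\|=\kappa$, this proves (4).

For the corollary, the $n$-th singular value of $\boldsymbol\Gamma_-$ is at least $\gamma/2$. Since $\mathbf G_+=\mathbf A\mathbf G_-$,

$$\hat{\mathbf A}-\mathbf A=\big(\boldsymbol\Gamma_+-\mathbf G_+-\mathbf A(\boldsymbol\Gamma_--\mathbf G_-)\big)\boldsymbol\Gamma_-^\dagger.\qquad\square$$

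## V. Extension to Non-linear Systems

### A. Problem Formulation

Consider

$$\mathbf x[t+1]=\mathbf f(\mathbf x[t],\mathbf u[t]),\qquad\mathbf f=\mathbf f_0+\boldsymbol\Theta\boldsymbol\phi,\qquad\mathbf y_i=\mathbf x[t_i]+\mathbf v_i,\tag{7}$$

where $\mathbf f_0$ and $\boldsymbol\phi$ are known and $\boldsymbol\Theta\in\mathbb R^{n\times p}$ is unknown. The quadratic dynamics of [1] have this form.

**Assumption 2.**

(a) *The inputs are i.i.d., each independent of the past. Given the past and $\mathbf x[t_i]$, the noise $\mathbf v_i$ has mean zero, and $\|\mathbf v_i\|\le\sigma$.*

(b) *There are closed sets $\mathcal X_0\subseteq\mathcal X$ in the unit ball, with $\mathbf x[0]\in\mathcal X_0$ and $\mathcal X_0$ invariant under $\mathbf f$. Moreover, $\|\boldsymbol\phi\|\le1$ on $\mathcal X$ and $\|\boldsymbol\Theta\|_{\rm F}\le R$.*

(c) *For a known $\tau\ge2$, with $\rho=1-1/\tau$, and a possibly unknown $\mathbf P$ with $\mathbf I\preceq\mathbf P\preceq\chi\mathbf I$,*

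$$\mathbb E_{\mathbf u}\|\mathbf f(\mathbf x,\mathbf u)-\mathbf f(\mathbf x',\mathbf u)\|_{\mathbf P}^2\le\rho^2\|\mathbf x-\mathbf x'\|_{\mathbf P}^2\qquad\mathbf x,\mathbf x'\in\mathcal X.$$

(d) *A known map $\Pi:\mathbb R^n\to\mathcal X$ satisfies $\|\Pi(\mathbf z)-\mathbf x\|_{\mathbf P}\le\|\mathbf z-\mathbf x\|_{\mathbf P}$ for all $\mathbf z\in\mathbb R^n$ and $\mathbf x\in\mathcal X_0$.*

We call $\tau$ the memory. Condition (d) holds in each of the following cases:

- $\mathbf P$ is known and $\mathcal X$ is convex: use the projection in that metric.
- $\mathbf P$ is unknown but diagonal, and $\mathcal X$ is a box: clip each coordinate.
- $\mathbf P$ is arbitrary, $\mathcal X$ is the unit ball, and $\mathcal X_0$ lies within radius $1/(1+\sqrt\chi)$: fix the points of $\mathcal X$ and send all others to zero.

By (c), trajectories started in $\mathcal X_0$ ever further in the past converge in mean square to a function $\mathbf x_\infty$ of the past inputs. A trajectory $\mathbf x$ in $\mathcal X_0$ that shares its last $j$ inputs with $\mathbf x_\infty$ satisfies

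$$\mathbb E\|\mathbf x-\mathbf x_\infty\|_{\mathbf P}^2\le4\chi\rho^{2j}.\tag{8}$$

**Definition 2.** *A simulator is a function $\mathbf m$ of finitely many past inputs. Its risk is $\mathbb E\|\mathbf m-\mathbf x_\infty\|^2$, evaluated on fresh inputs.*

For a trial matrix $\boldsymbol\Theta'$, let $\mathbf m_k(\boldsymbol\Theta')$ be the simulator that starts at $\Pi(\mathbf 0)$ and applies $\Pi\circ(\mathbf f_0+\boldsymbol\Theta'\boldsymbol\phi)$ along the last $k$ inputs. The trial model need not be stable.

### B. Sequential Penalized Least Squares

The convex bounds on simulation error in [10] require a surrogate state at every step. For partially observed bilinear systems, [11] regresses on products of past inputs, whose number is exponential in the window length.

We instead replace hidden states by simulated ones. This idea goes back to output-error recursions [12] and their versions for scarce measurements [13], [14]. It also appears in multi-step prediction [15] and contraction-based adaptive prediction [16], and the least-squares potential below is classical. The additional ingredient here is a simulation window of random length. It relates the error at a snapshot to the unobserved error one step earlier, even for unstable trial models.

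**Algorithm 1** Sequential Penalized Least Squares.

> **Require:** $\check{\boldsymbol\Theta}$, a penalty $\eta\ge1$, and a window bound $h\le\min_ig_i$.
>
> Set $\boldsymbol\Theta_1:=\check{\boldsymbol\Theta}$. Let $\omega_k\propto\rho^{-k}$ be probabilities on $\{1,\dots,h\}$.
>
> **for** $i=1,\dots,N$ **do**
>
> 1. Draw $k$ from $\omega$. Evaluate $\mathbf m_{k-1}(\boldsymbol\Theta_i)$ on the inputs before time $t_i-1$ to obtain $\hat{\mathbf x}_i$.
> 2. Set $\boldsymbol\phi_i:=\boldsymbol\phi(\hat{\mathbf x}_i,\mathbf u[t_i-1])$ and $\mathbf r_i:=\mathbf y_i-\mathbf f_0(\hat{\mathbf x}_i,\mathbf u[t_i-1])$.
> 3. Let $\boldsymbol\Theta_{i+1}$ minimize $\eta\|\boldsymbol\Theta'-\check{\boldsymbol\Theta}\|_{\rm F}^2+\sum_{j\le i}\|\boldsymbol\Theta'\boldsymbol\phi_j-\mathbf r_j\|^2$.
>
> **return** $\boldsymbol\Theta_{N+1}$ and the simulator $\frac1N\sum_{i=1}^N\sum_k\omega_k\mathbf m_k(\boldsymbol\Theta_i)$.

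### C. Global Guarantees

**Theorem 2.** *Suppose Assumption 2 holds.*

(a) *Let all gaps be at least $h=\lceil\tau\log N\rceil$, with $N\ge2$. For $\check{\boldsymbol\Theta}=\mathbf 0$ and $\eta=1$, Algorithm 1 returns a simulator with expected risk at most*

$$\frac{\chi\tau}N\Big(R^2+(4+\sigma^2)\,p\log(1+N)+28\Big).\tag{9}$$

(b) *Suppose also that $\boldsymbol\phi$ is $L$-Lipschitz in the state on $\mathcal X$, with $L\ge1$, and that $\mathbb E\,\boldsymbol\phi\boldsymbol\phi^\top\succeq\mu\mathbf I$ at the stationary state with a fresh input, where $\mu>0$. For $\varepsilon\in(0,1]$, restarting Algorithm 1 yields $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\rm F}\le\varepsilon$ with probability at least $0.99$ from*

$$N=\tilde O\Big(K\tau+\frac{\chi\sigma^2p}{\mu\varepsilon^2}\Big),\qquad K\triangleq\frac{\chi L^2\big(R^2+p(1+\sigma^2)\big)}\mu+\frac1{\mu^2},\tag{10}$$

*snapshots, provided all gaps are at least a window bound $h=\tilde O(\tau)$.*

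*Both procedures run in time polynomial in $n,p,N,h$.*

Apart from $\chi$ and logarithms, the second term of (10) is the usual bound for least squares with exact regressors. For noise-free snapshots, $N$ depends only polylogarithmically on $1/\varepsilon$.

*Proof.* Let $\mathbf z_i=\mathbf f_0(\hat{\mathbf x}_i,\mathbf u[t_i-1])+\boldsymbol\Theta_i\boldsymbol\phi_i$ be the one-step prediction, and define

$$\mathbf e_i\triangleq\Pi(\mathbf z_i)-\mathbf x[t_i],\qquad\mathbf e_i^-\triangleq\hat{\mathbf x}_i-\mathbf x[t_i-1].$$

*Step 1: The unobserved error.* Condition on the history up to time $t_i-h$, which determines $\boldsymbol\Theta_i$. Let $a_k=\mathbb E\|\mathbf m_k(\boldsymbol\Theta_i)-\mathbf x_\infty\|_{\mathbf P}^2$, so that $a_k\le4\chi$. For points in the unit ball,

$$\big|\|\mathbf m-\mathbf x\|_{\mathbf P}^2-\|\mathbf m-\mathbf x'\|_{\mathbf P}^2\big|\le4\sqrt\chi\,\|\mathbf x-\mathbf x'\|_{\mathbf P}.$$

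The inputs in the window are i.i.d. Given $k$, (8) therefore implies

$$\big|\mathbb E\|\mathbf e_i\|_{\mathbf P}^2-a_k\big|\le8\chi\rho^h,\qquad\big|\mathbb E\|\mathbf e_i^-\|_{\mathbf P}^2-a_{k-1}\big|\le8\chi\rho^{h-1}.\tag{11}$$

Since $\rho\omega_k=\omega_{k-1}$ and $\omega_1\le\rho^{h-1}$,

$$\rho^2\sum\nolimits_k\omega_ka_{k-1}\le\rho\sum\nolimits_k\omega_ka_k+4\chi\rho^h.$$

Averaging (11) over $k$ now gives

$$\rho^2\,\mathbb E\|\mathbf e_i^-\|_{\mathbf P}^2\le\rho\,\mathbb E\|\mathbf e_i\|_{\mathbf P}^2+20\chi\rho^h.\tag{12}$$

*Step 2: The potential.* Define

$$\mathbf H_i=\eta\mathbf I+\sum_{j<i}\boldsymbol\phi_j\boldsymbol\phi_j^\top,\qquad\lambda_i=\boldsymbol\phi_i^\top\mathbf H_{i+1}^{-1}\boldsymbol\phi_i,$$

$$U_i=\operatorname{tr}\{\mathbf P(\boldsymbol\Theta_i-\boldsymbol\Theta)\mathbf H_i(\boldsymbol\Theta_i-\boldsymbol\Theta)^\top\}.$$

We have $\lambda_i\le1/(1+\eta)$. Since $1-\lambda_i=\det\mathbf H_i/\det\mathbf H_{i+1}$, we also have $\sum_i\lambda_i\le p\log(1+N)$.

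The update is $\boldsymbol\Theta_{i+1}=\boldsymbol\Theta_i-(\mathbf z_i-\mathbf y_i)\boldsymbol\phi_i^\top\mathbf H_{i+1}^{-1}$. Expanding $U_{i+1}$ gives

$$U_{i+1}-U_i=\|\mathbf f(\hat{\mathbf x}_i,\mathbf u[t_i-1])-\mathbf y_i\|_{\mathbf P}^2-(1-\lambda_i)\|\mathbf z_i-\mathbf y_i\|_{\mathbf P}^2.$$

Average over $\mathbf v_i$. Then apply Assumption 2(c) to the first term and 2(d) to the second:

$$\mathbb E[U_{i+1}-U_i]\le\rho^2\mathbb E\|\mathbf e_i^-\|_{\mathbf P}^2-\mathbb E\|\mathbf e_i\|_{\mathbf P}^2+\mathbb E\big[\lambda_i(\|\mathbf e_i\|_{\mathbf P}^2+\chi\sigma^2)\big].$$

Inserting (12) and summing yields

$$\mathbb EU_{N+1}+\frac1\tau\sum_i\mathbb E\|\mathbf e_i\|_{\mathbf P}^2\le\eta\chi\|\check{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\rm F}^2+\mathbb E\sum_i\lambda_i\big(\|\mathbf e_i\|_{\mathbf P}^2+\chi\sigma^2\big)+20\chi N\rho^h.\tag{13}$$

For part (a), use $\|\mathbf e_i\|_{\mathbf P}^2\le4\chi$ on the right and $\rho^h\le1/N$. Jensen's inequality and (11) then give (9).

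*Step 3: Restarts.* For part (b), run $J=\lceil\log_2(2/\varepsilon^2)\rceil$ stages with $M$ new snapshots each. The first uses $\check{\boldsymbol\Theta}=\mathbf 0$ and $\eta=1$. Each later stage uses the previous estimate and $\eta=2\tau$. Put $\delta=1/(200J)$ and

$$\beta_0=\chi\sigma^2p\log(1+M)+30\chi M\rho^h,\qquad\beta_1=\chi\big(R^2+4p\log(1+M)\big)+\beta_0.$$

Choose $M$ and $h$ so that

$$M\ge\max\Big\{\frac{192\tau L^2\beta_1}{\mu\delta},\ \frac{16}{\mu^2\delta},\ \frac{64\beta_0}{\mu\delta\varepsilon^2}\Big\},\qquad16L\sqrt\chi\,\rho^h\le\mu.\tag{14}$$

This is possible with $h=O\big(\tau\log(\chi LM/(\mu\delta\varepsilon))\big)$ and with $JM$ as in (10).

Condition on the past of a stage. When $\eta=2\tau$, we have $\lambda_i\le1/(2\tau)$, so the error terms on the right of (13) can be absorbed on the left. Also, (12) gives $\mathbb E\|\mathbf e_i^-\|_{\mathbf P}^2\le2\mathbb E\|\mathbf e_i\|_{\mathbf P}^2+80\chi\rho^h$. In every stage, therefore,

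$$\mathbb E\Big[U_{M+1}+\frac1{4\tau}\sum\nolimits_i\|\mathbf e_i^-\|^2\Big]\le\beta,\tag{15}$$

where $\beta=\beta_1$ in the first stage. In later stages, $\beta$ is any upper bound on $2\tau\chi\|\check{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\rm F}^2+\beta_0$. With probability at least $1-\delta$, the bracket in (15) is at most $\beta/\delta$.

Let $\mathring{\boldsymbol\phi}_i=\boldsymbol\phi(\mathbf x[t_i-1],\mathbf u[t_i-1])$. By (8) and (14), the mean of $\mathring{\boldsymbol\phi}_i\mathring{\boldsymbol\phi}_i^\top$ given the history up to $t_i-h$ is at least $(\mu/2)\mathbf I$. The deviations from these means are martingale differences, and their sum has expected squared Frobenius norm at most $M$. By Chebyshev's inequality, $\sum_i\mathring{\boldsymbol\phi}_i\mathring{\boldsymbol\phi}_i^\top\succeq(\mu M/4)\mathbf I$ with probability at least $1-\delta$.

On both events, if $\beta\le3\beta_1$, then

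$$\mathbf H_{M+1}\succeq\frac12\sum_i\mathring{\boldsymbol\phi}_i\mathring{\boldsymbol\phi}_i^\top-L^2\sum_i\|\mathbf e_i^-\|^2\,\mathbf I\succeq\frac{\mu M}{16}\mathbf I.$$

The stage thus ends with squared error at most $16\beta/(\mu\delta M)$. By (14) and $\beta_1\ge\chi$, the next stage may use $\beta/2+\beta_0$. By induction, stage $j$ may use $2^{1-j}\beta_1+2\beta_0\le3\beta_1$. With probability at least $1-2J\delta=0.99$, the final squared error is at most

$$2^{-J}+\frac{32\beta_0}{\mu\delta M}\le\varepsilon^2.\qquad\square$$

## VI. A Matching Lower Bound

### A. Exhaustive Search

Without a limit on running time, the memory enters only through a logarithm.

**Proposition 1.** *Under the hypotheses of Theorem 2(a), an exhaustive method attains expected risk at most*

$$\frac{2(2+\sigma)^2\,np\log(1+2R\tau N)+17\chi}N.$$

*Proof.* Take a $1/(\tau N)$-net $\mathcal N$ of the parameter ball, with $|\mathcal N|\le(1+2R\tau N)^{np}$. Regard each $\mathbf m_h(\boldsymbol\Theta')$, $\boldsymbol\Theta'\in\mathcal N$, as an expert. For the point nearest to $\boldsymbol\Theta$, the root-mean-square error in the $\mathbf P$-norm obeys $\epsilon_{j+1}\le\rho\epsilon_j+\sqrt\chi/(\tau N)$. Hence $\epsilon_h\le3\sqrt\chi/N$.

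The loss $\|\mathbf m-\mathbf y_i\|^2$ is exp-concave on the unit ball with parameter $1/(2(2+\sigma)^2)$. The exponentially weighted average therefore has regret at most $2(2+\sigma)^2\log|\mathcal N|$ [17, Proposition 3.1]. The noise cancels in the expected regret. Average the $N$ successive forecasters and pass to $\mathbf x_\infty$ as in (11), at a cost of $8\chi/N$. □

### B. A Hard Family of Bilinear Systems

Let $\xi$ be a centered Gaussian of standard deviation $d$, rounded to an integer and conditioned on $|\xi|\le d^2$. The conditioning changes its law negligibly.

**Assumption 3 (LWE).** *Let $q$ be a power of two with $d^3\le q\le d^{O(1)}$, and let $\mathbf s$ be uniform in $\mathbb Z_q^d$. Consider independent samples $(\mathbf a,\ \mathbf a^\top\mathbf s+\xi\bmod q)$ with uniform $\mathbf a$. No randomized algorithm running in time polynomial in $d$ distinguishes them from uniform samples with constant advantage for infinitely many $d$.*

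This standard assumption follows from the worst-case quantum hardness of approximating short lattice vectors within polynomial factors [18], [19].

Phase encodings of lattice problems were used for periodic neurons in [20]. The idea that rare, revealing examples can trade data for time appears in [21], and a cryptographic obstruction to predicting nonlinear dynamics appears in [22]. The following family ties the frequency of revealing snapshots to the contraction rate.

**Example 1.** *Fix integers $c_1\ge2$ and $c_2\ge1$. Let $\tau=d^{c_1}$, and let $q=2^m$ be the least power of two above $13d^{c_2+2}$. The state is a point $x$ of the unit disc in $\mathbb C\cong\mathbb R^2$, with $x[0]=1$. An input has three independent parts:*

- *a reset flag $u_0\in\{0,1\}$, equal to 1 with probability $1/\tau$;*
- *a fair bit $u_1$;*
- *an index $(j,l)$, uniform on $\{1,\dots,d\}\times\{0,\dots,m-1\}$.*

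*The dynamics and measurements are*

$$f(x,\mathbf u)=u_0+(1-u_0)\,\rho\,e^{2\pi\mathrm i\,u_12^ls_j/q}\,x,\qquad y_i=x[t_i]\,e^{2\pi\mathrm i\xi_i/q}/c,\tag{16}$$

*where the $\xi_i$ are independent copies of $\xi$ and $c=\mathbb E\cos(2\pi\xi/q)\ge7/8$.*

With a one-hot encoding of the input, (16) is bilinear. It has the form (7) with

$$f_0=u_0+(1-u_0)(1-u_1)\rho x,\qquad\boldsymbol\phi=(1-u_0)u_1\,\mathbf e_{j,l}\otimes x,$$

where $\mathbf e_{j,l}$ is a coordinate vector. The matrix $\boldsymbol\Theta$ consists of $dm$ scaled rotations, so $p=2dm=O(d\log d)$. The noise has mean zero and modulus at most $4\pi d^2/q$. Assumption 2 thus holds with $\mathbf P=\mathbf I$, $R=\sqrt p$, and $\sigma=d^{-c_2}$. The contraction even holds for every individual input.

**Theorem 3.** *Suppose Assumption 3 holds, and consider Example 1 with uniform $\mathbf s$. Take any schedule computable in polynomial time, with horizon polynomial in $d$, gaps at least $d^2$, and*

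$$N\le\frac\tau{50\,p\log p}.\tag{17}$$

*Every randomized polynomial-time algorithm that returns a polynomial-time simulator has expected risk greater than $1/6$ for all large $d$. Real data are supplied to polynomially many bits.*

**Corollary 2.** *Suppose Assumption 3 holds. Fix $\epsilon>0$ and a polynomial $F$, and let the gaps be as in Theorem 2, within a polynomial horizon.*

(a) *No polynomial-time algorithm attains expected risk $1/6$ on all systems satisfying Assumption 2 from $F(n,p,R,\chi)\,\tau^{1-\epsilon}$ snapshots.*

(b) *The same holds for estimating $\boldsymbol\Theta$ within distance 1 with probability $0.99$ under the hypotheses of Theorem 2(b), even if $F$ also depends on $L$ and $1/\mu$.*

*Both statements remain true when $\sigma$ is at most any fixed negative power of $\tau$.*

*Proof.* We turn an algorithm with expected risk at most $1/6$ into an LWE distinguisher that uses $N+1$ samples $(\mathbf a_i,b_i)$.

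*Step 1: The state as an inner product.* Let $r$ be the number of steps since the last reset, or since time zero if there was none. Then

$$x[t]=\rho^{\,r}e^{2\pi\mathrm i\,\mathbf a^\top\mathbf s/q},\tag{18}$$

where $a_j$ is the sum modulo $q$ of $u_12^l$ over those steps whose first index is $j$.

*Step 2: Revealing snapshots are rare.* Draw the reset flags and indices for the whole experiment. Do the same for an independent test string of polynomial length, at least $d\tau$ and long enough for the simulator. Treat its endpoint as snapshot $N+1$.

Call a snapshot *covered* if, reading backward from it, all $p/2$ indices appear within $d^2$ steps and before any reset. The expected number of steps needed to see all indices is at most $p\log p$, and the flags are independent of the indices. A snapshot is therefore uncovered with probability at most

$$\frac{p\log p}\tau+p\,e^{-2d^2/p}.$$

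Abort if some snapshot is uncovered or the test string has no reset. The latter has probability at most $e^{-d}$. By (17), the total probability of aborting is at most $1/24$ for large $d$.

*Step 3: Embedding the samples.* For each snapshot, mark the last occurrence of each index before it. Different snapshots have disjoint marks, since the gaps are at least $d^2$. Draw all unmarked bits $u_1$ at random. Then, in time order, choose the $dm$ marked bits of snapshot $i$ so that its vector in (18) equals $\mathbf a_i$.

Given the other bits, binary expansion makes this choice a bijection between $\{0,1\}^{dm}$ and $\mathbb Z_q^d$. The $\mathbf a_i$ are independent and uniform, so all inputs have exactly the prescribed law. Give the algorithm

$$y_i=\rho^{\,r_i}e^{2\pi\mathrm ib_i/q}/c,\qquad i=1,\dots,N.$$

For LWE samples, these are exactly the measurements (16). The initial snapshot can be generated directly, because $x[0]=1$.

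*Step 4: The test.* Evaluate the returned simulator on the test string and project the result onto the disc, which cannot increase its risk. Call this value $\hat x$, and put

$$Y=\operatorname{Re}\big(\hat x^*\rho^{\,r_{N+1}}e^{2\pi\mathrm ib_{N+1}/q}\big),$$

with $Y=0$ after an abort. Accept with probability $(1+Y)/2$.

For uniform samples, $b_{N+1}$ is independent of everything else, so $\mathbb EY=0$. For LWE samples, note that

$$\mathbb E|x_\infty|^2=\frac1\tau\sum_{r\ge0}\rho^{3r}\ge\frac13.$$

Risk at most $1/6$ thus gives $\mathbb E\operatorname{Re}(\hat x^*x_\infty)\ge1/12$ in the true experiment. Outside the abort event, our construction agrees with that experiment, and the test string determines $x_\infty$. Hence

$$\mathbb EY\ge c\Big(\frac1{12}-\frac1{24}\Big)\ge\frac1{30}.$$

The advantage is at least $1/60$, contradicting Assumption 3. This proves the theorem.

*Step 5: The corollary.* The parameters $n,p,R,\chi$ are $O(d\log d)$, so $F\le d^{c_3}$ for large $d$, with $c_3$ depending only on $F$. Taking $c_1>(c_3+2)/\epsilon$ makes $F\tau^{1-\epsilon}$ satisfy (17). Taking $c_2$ large makes the noise as small as required. This proves (a).

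For (b), we have $L=1$ and must bound $\mu$. The average of $e^{4\pi\mathrm i2^ls_j/q}$ over $(j,l)$ has mean $1/m$ over $\mathbf s$, and it is an average of $d$ independent bounded terms. Its modulus is therefore at most $1/2$ for all but a fraction $o(1)$ of the secrets. For those secrets, averaging also over $u_1$ gives

$$|\mathbb Ex_\infty^2|\le\frac1\tau\sum_{r\ge0}(3/4)^r=\frac4\tau.$$

The smallest eigenvalue of $\mathbb E\boldsymbol\phi\boldsymbol\phi^\top$ equals $\frac\rho{2p}\big(\mathbb E|x_\infty|^2-|\mathbb Ex_\infty^2|\big)$, which is at least $1/(8p)$ for large $d$. Thus $1/\mu=O(d\log d)$ as well.

An estimate within distance 1 reveals each $s_j$ bit by bit, using $l=m-1,m-2,\dots,0$. Indeed, once the lower bits are known, the two candidates for block $(j,l)$ are opposite matrices at distance $2\sqrt2\rho>2$. Simulating the recovered system from zero for $2\tau$ steps has risk at most $e^{-4}$. Allowing for failures, the expected risk is at most $e^{-4}+4(0.01+o(1))<1/6$, contradicting the theorem. □

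The difficulty comes from the spacing of the snapshots. In Example 1, two adjacent snapshots with $u_0=0$ and $u_1=1$ reveal one block of $\boldsymbol\Theta$ up to $O(\sigma)$. Hence $O(p\log p)$ adjacent pairs would suffice for any $\tau$. Table I summarizes the dependence on memory for widely spaced snapshots.

**Table I.** Snapshots for constant risk under Assumption 2, with gaps as in Theorem 2. Factors polynomial in the other parameters are omitted.

| Method | Running time | Snapshots |
|---|---|---|
| Exhaustive search (Proposition 1) | Exponential | $O(\log\tau)$ suffice |
| Algorithm 1 (Theorem 2) | Polynomial | $\tilde O(\tau)$ suffice |
| Any method, assuming LWE (Corollary 2) | Polynomial | $\tau^{1-\epsilon}$ do not suffice |

## VII. Conclusion

Convex methods can identify systems from widely spaced snapshots without a good initial guess. For the linear systems of Assumption 1, the required number of snapshots is logarithmic in the horizon. For the contracting nonlinear systems of Assumption 2, a number nearly linear in the memory suffices. Under LWE, that exponent is optimal among polynomial-time methods, although logarithmically many snapshots already contain enough information.

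The results do not cover non-diagonalizable matrices in Theorem 1, or process noise and state-dependent metrics in Theorem 2. When gaps are shorter than $h$, Theorem 2 applies only after discarding snapshots. The lower bound needs nonzero measurement noise, and it matches the upper bound in $\tau$ but not in the dimension. The grid in (3) has not been optimized, and no numerical study is reported.

## References

[1] A. Nasir, R. Madani, and A. Davoudi, "System identification via parabolic relaxation," manuscript.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[3] I. Ziemann and S. Tu, "Learning with little mixing," *NeurIPS*, 2022.

[4] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[5] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," *American Control Conference*, 2019.

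[6] Y. Sun, S. Oymak, and M. Fazel, "Finite sample system identification: Optimal rates and the role of regularization," *L4DC*, 2020.

[7] A. K. Ruwanpathirana, H. Tyagi, and S. G. W. Wang, "Learning structured linear dynamical systems from missing observations," arXiv:2610.11869, 2026.

[8] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," *ICASSP*, 1996.

[9] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[10] M. M. Tobenkin, I. R. Manchester, and A. Megretski, "Convex parameterizations and fidelity bounds for nonlinear identification and reduced-order modelling," arXiv:1701.06652, 2017.

[11] Y. Sattar, Y. Jedra, M. Fazel, and S. Dean, "Finite sample identification of partially observed bilinear dynamical systems," arXiv:2501.07652, 2025.

[12] I. D. Landau, "Unbiased recursive identification using model reference adaptive techniques," *IEEE Transactions on Automatic Control*, vol. 21, 1976.

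[13] R. Sanchis and P. Albertos, "Recursive identification under scarce measurements: Convergence analysis," *Automatica*, vol. 38, 2002.

[14] F. Ding and T. Chen, "Combined parameter and output estimation of dual-rate systems using an auxiliary model," *Automatica*, vol. 40, 2004.

[15] A. Venkatraman, M. Hebert, and J. A. Bagnell, "Improving multi-step prediction of learned time series models," *AAAI*, 2015.

[16] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Nonparametric adaptive control and prediction: Theory and randomized algorithms," arXiv:2106.03589, 2021.

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[18] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," *Journal of the ACM*, vol. 56, no. 6, 2009.

[19] C. Peikert, O. Regev, and N. Stephens-Davidowitz, "Pseudorandomness of Ring-LWE for any ring and modulus," *STOC*, 2017.

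[20] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," *NeurIPS*, 2021.

[21] S. E. Decatur, O. Goldreich, and D. Ron, "Computational sample complexity," *SIAM Journal on Computing*, vol. 29, no. 3, pp. 854–879.

[22] E. Dogariu, A. Brahmbhatt, and E. Hazan, "Universal learning of nonlinear dynamics," arXiv:2508.11990, 2025.
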